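# Parallel optimization for zero-sum games and the price of unknown smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy global optimization, ignoring the smoothness costs only logarithmic factors in simple regret: the GPO wrapper runs several instances of a base algorithm and validates their recommendations. We determine, at the level of polynomial exponents, what remains of this principle in two-player zero-sum games. We consider bounded payoffs, with no convexity, that vary by at most $\nu\rho^h$ on every depth-$h$ cell of two given hierarchical partitionings. Let $d$ be the near-optimality dimension of the best-response problems at *one* equilibrium. Given these parameters, a self-play algorithm reaches an expected duality gap of $\mathcal O(n^{-1/(d+2)}\log n)$ after $n$ noisy evaluations. Without them, the value of the game can still be estimated with this exponent, but an equilibrium cannot be found with it. A parameter-free algorithm attains the gap $n^{-1/(\varphi d+2)+o(1)}$, where $\varphi=(1+\sqrt5)/2$, and no smaller constant than $\varphi$ works for all classes at once. This follows from a necessary and sufficient condition for a continuous family of exponents to be attainable. The optimal wrapper *mixes* the recommendations before validating them.

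**Keywords:** continuously-armed bandits, zero-sum games, black-box optimization, adaptivity

## 1. Introduction

A *black-box game* models a design that must perform well against an adversarial environment and can only be assessed by simulation (Garivier et al., 2016; Sessa et al., 2020). A learner makes $n$ noisy evaluations of an unknown payoff $f:\mathcal X\times\mathcal Y\to[0,1]$ and recommends a mixed strategy for each player. Its simple regret is the duality gap of this pair. If $f$ ignores its second argument, we recover global optimization.

For global optimization, hierarchical bandits that know the smoothness have simple regret $\widetilde{\mathcal O}(n^{-1/(d+2)})$, where $d$ is the near-optimality dimension (Kleinberg et al., 2008; Bubeck et al., 2011; Azar et al., 2014). This knowledge can be dropped at a logarithmic cost (Grill et al., 2015; Bartlett et al., 2019). The GPO wrapper of Shang et al. (2019) isolates the reason: one can try every smoothness on a grid and keep the recommendation with the best validation score. For cumulative regret, adaptation has a polynomial cost (Locatelli and Carpentier, 2018; Hadiji, 2019).

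It is tempting to conclude that adaptation is free whenever exploration is free. However, GPO also needs a recommendation to be *easy to score*. The score of a strategy in a game is its payoff against the worst reply, and finding that reply is again an optimization problem of unknown smoothness.

For games, we are not aware of a rate in terms of $d$ even when the smoothness is known. Self-play between adversarial bandit algorithms (Freund and Schapire, 1999) on a uniform discretization (Kleinberg, 2005) gives $\widetilde{\mathcal O}(n^{-1/(D+2)})$, where $D\ge d$ is the covering dimension. Podimata and Slivkins (2021) adapt the discretization against an adversary. Their bound counts the near-optimal arms of the realized reward sequence, which in self-play depends on the trajectory and not only on the game. Bounds in terms of the gaps at an equilibrium are known for finite games (Maiti et al., 2023; Ito et al., 2025).

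We settle both questions for payoffs that are smooth on *every* cell of the partitionings, with $d$ measured at a single equilibrium.

- **Known smoothness.** A hierarchical self-play algorithm, HSP, has simple regret $\mathcal O(n^{-1/(d+2)}\log n)$. This exponent is optimal. Finding an equilibrium thus has the same exponent as best-responding to it.
- **Unknown smoothness.** Theorem 8 characterizes the continuous families of exponents that one algorithm can attain across classes. In particular, the rate $n^{-1/(d+2)}$ is not attainable on all classes, although exploration is free. The smallest factor by which $d$ must be multiplied to make it attainable is the golden ratio. The same holds for Hölder payoffs on cubes.
- **The value.** The value of the game can be estimated with error $n^{-1/(d+2)+o(1)}$ on all classes by one algorithm. The price is therefore paid only for the strategies.

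Several tools come from earlier work. HSP uses optimistic exponential weights that are divided among the children of a cell, as in Podimata and Slivkins (2021), and implicit exploration (Kocák et al., 2014; Neu, 2015). We bound its trees by a self-bounding argument in the spirit of Zimmert and Seldin (2021) and Ito et al. (2025). Our wrapper validates by branch and bound, as in certified optimization (Bachoc et al., 2021), and its selection rule is related to that of Lepski (1992). Describing adaptation by a set of attainable exponents follows Hadiji (2019). The new ingredient of the wrapper is *hedging*: adding a little of a less accurate strategy to an accurate one makes the result cheaper to validate. The lower bound shows that this trade-off cannot be improved.

**Paper outline** Section 2 defines the classes of games. Section 3 analyzes HSP and Section 4 the wrapper. Section 5 contains the main theorem, and Section 6 draws its consequences. The appendices contain the exponential-weights analysis and the lower bound.

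## 2. Smoothness assumptions for black-box games

Let $f:\mathcal X\times\mathcal Y\to[0,1]$ be measurable. The first player maximizes and the second minimizes. At round $t$, the learner picks $(x_t,y_t)$ and observes $r_t\in[0,1]$, whose conditional mean given the past and this choice is $f(x_t,y_t)$. We extend $f$ bilinearly to probability measures. For a pair of mixed strategies $\pi=(p,q)$, let

$$\operatorname{gap}(\pi)\triangleq\sup_x f(x,q)-\inf_y f(p,y).$$

The *simple regret* $S_n$ is the gap of the pair recommended after $n$ evaluations.

All our games have an equilibrium, that is, a pair $\pi^\star=(p^\star,q^\star)$ and a value $v$ with $f(x,q^\star)\le v\le f(p^\star,y)$ for all $x,y$. It follows that $\inf_y f(p,y)\le v\le\sup_x f(x,q)$ for every pair.

### 2.1. Covering trees and classes of games

Each of $\mathcal X$ and $\mathcal Y$ has a hierarchical partitioning. The root is the whole space, and every cell is the disjoint union of $K\ge2$ nonempty measurable children. A cell $A$ has a depth $h(A)$ and a representative point $z_A\in A$. Let $\nu\ge2$ and $\rho\in(0,1)$, and define $D\triangleq\log K/\log(1/\rho)$, so that $K^h=\rho^{-Dh}$.

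**Assumption 1 (smoothness w.r.t. the partitionings)** *For all $x,y$ and $h$, the functions $f(\cdot,y)$ and $f(x,\cdot)$ vary by at most $\nu\rho^h$ on every cell of depth $h$.*

No metric is involved. Unlike the assumption of Shang et al. (2019), this one concerns all cells, since a recommended strategy has to withstand every reply.

**Definition 1 (slack and near-optimal cells)** *The slack of an action against $\pi=(p,q)$ is*

$$s_\pi(x)\triangleq v-f(x,q)\quad\text{for }x\in\mathcal X,\qquad s_\pi(y)\triangleq f(p,y)-v\quad\text{for }y\in\mathcal Y.$$

*We write $\mathcal N_h(t;\pi)$ for the number of depth-$h$ cells, in both partitionings together, that contain an action of slack at most $t$.*

The slack is affine in $\pi$ and satisfies $s_\pi\ge-\operatorname{gap}(\pi)$. Its infimum on each space is nonpositive. For $d\in[0,D]$, let $\beta\triangleq D-d$.

**Assumption 2 (near-optimality dimension $d$)** *For some equilibrium $\pi^\star$,*

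$$\forall h\ge0,\ \forall t\ge0,\qquad \mathcal N_h(t;\pi^\star)\le\nu K^h(t+\rho^h)^\beta.$$

Thus $\beta$ is a margin exponent, as in Auer et al. (2007). Up to constants, Assumption 2 is the usual requirement $\mathcal N_h(3\nu\rho^h;\pi^\star)\le C\rho^{-dh}$ for all $h$. One direction is immediate. For the other, the case $t>1$ is trivial. For $t\le1$, take the largest $j\le h$ with $\rho^j\ge t$. Since $\rho^{-\beta}\le K$,

$$\mathcal N_h(t;\pi^\star)\le K^{h-j}C\rho^{-dj}\le CK\cdot K^h(t+\rho^h)^\beta.$$

We call $\tau=(d,\beta)\in\mathbb T\triangleq[0,\infty)^2\setminus\{(0,0)\}$ a *type*. It determines $D=d+\beta$ and $\rho=K^{-1/D}$. The class $\mathcal G(\tau,\nu)$ consists of the games that satisfy both assumptions. Since $\mathcal N_h\le2K^h$ always holds,

$$\mathcal G(\tau,\nu)\subseteq\mathcal G(\tau',\nu')\qquad\text{if }D'\ge D,\ \beta'\le\beta,\ \nu'\ge\nu.\tag{1}$$

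On $[0,1]^m$ with dyadic cubes and $D\ge m$, the *Hölder subclass* of $\mathcal G(\tau,\nu)$ consists of its games that are Hölder in each variable, with exponent $m/D$ and constant $\nu$.

**Definition 2 (attainable exponents)** *A function $\theta:\Lambda\to(0,\infty)$ on a set of types $\Lambda$ is attainable if one algorithm, given only the budget $n$, satisfies*

$$\sup_{f\in\mathcal G(\tau,\nu)}\mathbb E[S_n]\le n^{-\theta(\tau)+o(1)}\qquad\text{for every }\tau\in\Lambda\text{ and }\nu\ge2.$$

*The supremum includes all admissible noise distributions.*

## 3. HSP when the smoothness is known

The cells that are near-optimal against the opponent's current strategy may be far more numerous than those near-optimal against an equilibrium. Assumption 2 says nothing about them. We show that self-play nevertheless refines few of them.

### 3.1. Description of HSP

In **h**ierarchical **s**elf-**p**lay, each player runs exponential weights on the leaves of a growing tree, with a bonus for coarse leaves.

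---

**Algorithm 1:** HSP

**Input:** type $\tau=(d,\beta)$, constant $\nu$, budget $n$.

**Initialize:** $\varepsilon\leftarrow n^{-1/(d+2)}$, $\eta\leftarrow1/(n\varepsilon)$, $H\leftarrow\min\{h:\rho^h\le\varepsilon\}$, $T_h\leftarrow\lceil n\varepsilon\rho^{(d-1)h}\rceil$. Each tree consists of its root, with weight 1.

**For** $t=1,\dots,n$:

1. The players independently draw one leaf each, with probabilities proportional to the weights. Evaluate $f$ at the representatives $(x_t,y_t)$. The maximizer's loss is $1-r_t$ and the minimizer's is $r_t$.
2. A player who drew $A_t$ from the distribution $P_t$ and lost $\ell_t$ multiplies the weight of each leaf $A$ by $\exp(\eta b(A)-\eta\widehat\ell_t(A))$, where
$$b(A)\triangleq2\nu\rho^{h(A)},\qquad\widehat\ell_t(A)\triangleq\frac{\ell_t\mathbf 1\{A_t=A\}}{P_t(A)+\eta}.$$
3. If $h(A_t)<H$ and $A_t$ has been drawn $T_{h(A_t)}$ times, the player splits it and divides its weight equally among its children.

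**Return** the empirical distributions $\widehat\pi=(\widehat p,\widehat q)$ of the $x_t$ and $y_t$, and the *load* $W\triangleq\sum_A\rho^{d\,h(A)}$, summed over the split cells of both trees.

---

### 3.2. Analysis of HSP at a single equilibrium

Parts (a) and (b) below do not need the input $d$ to be correct. The wrapper relies on this.

**Theorem 3** *Run HSP with inputs $(\tau,\nu)$ and $n\ge4\nu^2$ on a game that satisfies Assumption 1 with the corresponding $(\nu,\rho)$. There are constants $c,c'$, depending only on $K,\tau,\nu$, such that the following hold with probability at least $1-1/n$, where $\Gamma\triangleq c\,\varepsilon(\log n+W)$.*

*(a) $\operatorname{gap}(\widehat\pi)\le2\Gamma$.*

*(b) For all $h,t\ge0$, $\ \mathcal N_h(t;\widehat\pi)\le K(W+1)\,K^h(t+2\Gamma+\rho^h)^\beta$.*

*(c) If moreover $f\in\mathcal G(\tau,\nu)$, then $W\le c'\log n$.*

Since the gap is at most 1, we obtain the rate for known parameters.

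**Corollary 4** *Uniformly over $\mathcal G(\tau,\nu)$, HSP with inputs $(\tau,\nu)$ has $\mathbb E[S_n]=\mathcal O(n^{-1/(d+2)}\log n)$.*

Let $\bar r\triangleq\frac1n\sum_t r_t$, and let $h(z)$ be the depth of the final leaf that contains the action $z$. The next lemma is proved in Appendix A.

**Lemma 5** *Under the hypotheses of Theorem 3 and for a suitable $c$, with probability at least $1-1/n$, for all $x$ and $y$,*

$$f(x,\widehat q)\le\bar r+\Gamma-\rho^{h(x)},\qquad f(\widehat p,y)\ge\bar r-\Gamma+\rho^{h(y)}.$$

**Proof of Theorem 3** Lemma 5 gives (a) directly. It also gives $|\bar r-v|\le\Gamma$, and therefore

$$s_{\widehat\pi}(z)\ge\rho^{h(z)}-2\Gamma\qquad\text{for every action }z.\tag{2}$$

Part (b) is trivial if $t+2\Gamma\ge1$. Otherwise, take the largest $j\le h$ with $\rho^j>t+2\Gamma$. By (2), an action of slack at most $t$ has $h(z)>j$, so its depth-$j$ cell was split. At most $W\rho^{-dj}$ cells of that depth were split. Hence

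$$\mathcal N_h(t;\widehat\pi)\le K^{h-j}W\rho^{-dj}=WK^h\rho^{\beta j}.$$

We conclude with $\rho^j\le(t+2\Gamma+\rho^h)/\rho$ and $\rho^{-\beta}\le K$.

For (c), let $s^\star\ge0$ be the slack against the equilibrium of Assumption 2. Then

$$\frac1n\sum_{t=1}^n\big(s^\star(x_t)+s^\star(y_t)\big)=f(p^\star,\widehat q)-f(\widehat p,q^\star)\le2c\,\varepsilon(\log n+W).\tag{3}$$

Call a split cell $A$ of depth $h$ *far* if $s^\star(z_A)>4c\rho^h$. It was drawn $T_h$ times, so it contributes at least $4c\,\varepsilon\rho^{dh}$ to the left side of (3). The far cells therefore carry a load of at most $(\log n+W)/2$.

By Assumption 2, at most $\nu(1+4c)^\beta\rho^{-dh}$ split cells of depth $h$ are not far. Summing over $h<H$,

$$W\le\tfrac12(\log n+W)+H\nu(1+4c)^\beta.$$

Since $H=\mathcal O(\log n)$, this proves (c). ■

## 4. PHO when the smoothness is unknown

Suppose that an instance assuming high smoothness returns a strategy that looks very accurate. If the game is in fact rough, this strategy may lose against a narrow set of replies. When many replies are nearly best against it, the budget does not suffice to rule this out.

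A rougher instance may return a less accurate strategy with few nearly best replies, as certified by Theorem 3(b). A mixture of the two can keep the accuracy of the first and inherit part of the margin of the second.

### 4.1. Parallel hedged optimization

We first need a routine that estimates the gap of a given pair under a given smoothness.

---

**Algorithm 2:** Audit

**Input:** pair $\pi=(p,q)$, smoothness $(\nu,\rho)$, accuracy $\Delta\in(0,1)$, budget $n$.

Start with the root of $\mathcal X$ active. **For** $h=0,1,\dots$:

1. For each active cell $A$, estimate $f(z_A,q)$ by averaging $\lceil\Delta^{-2}\log n\rceil$ evaluations, each with a fresh draw from $q$. Let $M_h$ be the largest estimate.
2. If $\rho^h\le\Delta$, stop with the result $M_h$.
3. Keep the cells with estimate at least $M_h-\nu\rho^h-2\Delta$. Their children are the next active cells.

Run the symmetric search for $\inf_y f(p,y)$.

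**Return** the difference of the two results, or **fail** if more than $n$ evaluations are needed in total.

---

**Lemma 6** *With probability at least $1-2/n$, all estimates made by Audit are accurate to within $\Delta$. On this event, if Assumption 1 holds with $(\nu,\rho)$, any returned number is within $3\nu\Delta$ of $\operatorname{gap}(\pi)$, and Audit does not fail provided that*

$$\lceil\Delta^{-2}\log n\rceil\Big(2+K\sum_{h:\,\rho^h>\Delta}\mathcal N_h(4\nu\rho^h;\pi)\Big)\le n.\tag{4}$$

**Proof** There are at most $n$ estimates. By the Azuma–Hoeffding inequality, each is inaccurate with probability at most $2/n^2$.

Let $M\triangleq\sup_x f(x,q)\ge v$. On a discarded cell, the supremum of $f(\cdot,q)$ is strictly less than $M_h-\Delta\le M$. So at every depth some active cell has supremum $M$, which gives

$$M-\nu\rho^h-\Delta\le M_h\le M+\Delta.$$

The two searches thus make a total error of at most $2(\nu+1)\Delta\le3\nu\Delta$.

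A kept cell satisfies $f(z_A,q)\ge M-2\nu\rho^h-4\Delta\ge v-4\nu\rho^h$. It is therefore counted by $\mathcal N_h(4\nu\rho^h;\pi)$, and the same holds in the second search. The left side of (4) then bounds the number of evaluations. ■

The wrapper PHO (**p**arallel **h**edged **o**ptimization) takes finitely many types, each with a target exponent. The parameters of type $\tau_j$ are written $d_j,\beta_j,D_j,\rho_j$.

---

**Algorithm 3:** PHO

**Input:** types $\tau_1,\dots,\tau_J$, targets $\theta_1,\dots,\theta_J>0$, constant $\nu$, budget $n$ per call.

**Initialize:** $\Delta_j\leftarrow n^{-\theta_j}$ and $\varepsilon_j\leftarrow n^{-1/(d_j+2)}\log^3n$.

1. **Run.** For each $j$, run HSP$(\tau_j,\nu,n)$ and obtain $(\pi_j,W_j)$. Let $\mathcal S\leftarrow\{j:W_j\le\log^2n\}$.
2. **Hedge.** For each $i\in\mathcal S$, let $\mathcal S_i\leftarrow\{j\in\mathcal S:D_j>D_i\}$ and set
$$\lambda_{ij}\leftarrow\frac1{2J}\min\Big\{1,\frac{\Delta_i}{\varepsilon_j}\Big\}\ \ (j\in\mathcal S_i),\qquad\lambda_{ii}\leftarrow1-\sum_{j\in\mathcal S_i}\lambda_{ij},\qquad\bar\pi_i\leftarrow\sum_{j\in\mathcal S_i\cup\{i\}}\lambda_{ij}\pi_j.$$
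3. **Validate.** For all $i,j\in\mathcal S$ with $\theta_j\le\theta_i$, audit $\bar\pi_i$ with smoothness $(\nu,\max\{\rho_i,\rho_j\})$ and accuracy $\Delta_j$. Candidate $i$ *passes* if each of its audits returns a number at most $4\nu\Delta_j$.

**Return** a passing $\bar\pi_i$ with the largest $\theta_i$, or any pair if none passes.

---

### 4.2. Upper bound on the duality gap of PHO

For two types and a real number $t$, define

$$\Phi(\tau_1,\tau_2,t)\triangleq\max\left\{\frac1{d_2+2+(\beta_2-\beta_1)_+},\ \ \frac{1-\beta_2\big(t-\frac1{d_2+2}\big)_+}{d_2+2}\right\}.$$

The first term is the exponent that can be validated on type $\tau_2$ using only the margin $\beta_1$. The second is the one obtained by hedging as much as an accuracy of $n^{-t}$ allows. The function $\Phi$ is continuous and nonincreasing in $t$, and $\Phi(\tau,\tau,t)=1/(d+2)$.

**Theorem 7** *Assume that*

$$\theta_j<\Phi(\tau_i,\tau_j,\theta_i)\qquad\text{for all }i,j\text{ with }\beta_j\le D_i.\tag{5}$$

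*There is an $n_0$, depending only on $K$, $\nu$, the types and the targets, such that the following holds for $n\ge n_0$. For every $k$ and $f\in\mathcal G(\tau_k,\nu)$, PHO makes at most $(J+J^2)n$ evaluations and, with probability at least $1-3J^2/n$, returns a pair with gap at most $7\nu n^{-\theta_k}$.*

**Proof** Assumption 1 holds with $(\nu,\rho_j)$ whenever $D_j\ge D_k$. We work on the event that Theorem 3 holds for these instances and that all estimates in all audits are accurate. Its probability is at least $1-3J^2/n$.

For large $n$, Theorem 3(c) gives $k\in\mathcal S$. By parts (a) and (b), every $l\in\mathcal S_k\cup\{k\}$ satisfies

$$\operatorname{gap}(\pi_l)\le\varepsilon_l,\qquad\mathcal N_h(t;\pi_l)\le(\log n)^3K^h(t+\varepsilon_l+\rho_l^h)^{\beta_l}.\tag{6}$$

**Step 1: Every $j\in\mathcal S_k$ has $\beta_j\le D_k$.** Pick $x$ with $s_{\pi_j}(x)\le\varepsilon_j$. Let $h'$ be the first depth with $\rho_k^{h'}\le\varepsilon_j$, so that $K^{-h'}\ge\varepsilon_j^{D_k}/K$. The slack is at most $(\nu+1)\varepsilon_j$ on the depth-$h'$ cell of $x$, which has $K^{h-h'}$ descendants at depth $h$. Letting $h\to\infty$ in (6) gives

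$$\varepsilon_j^{D_k}\le K(\log n)^3\big((\nu+2)\varepsilon_j\big)^{\beta_j}.$$

For large $n$, this is impossible if $\beta_j>D_k$.

**Step 2: The mixture inherits the margins of its components.** Condition (5) with $i=j=k$ gives $\theta_k<1/(d_k+2)$. So $\varepsilon_k\le\Delta_k/2$ for large $n$. By convexity,

$$\operatorname{gap}(\bar\pi_k)\le\sum_l\lambda_{kl}\varepsilon_l\le\Delta_k.\tag{7}$$

Since $s_{\pi_l}\ge-\varepsilon_l$ for all components, each component $l$ also satisfies $s_{\bar\pi_k}\ge\lambda_{kl}s_{\pi_l}-\Delta_k$.

Consider the audit of $\bar\pi_k$ for some $j\in\mathcal S$ with $\theta_j\le\theta_k$. Let $\bar\rho\triangleq\max\{\rho_j,\rho_k\}$ and $\bar D\triangleq\max\{D_j,D_k\}$. Let $l$ be a component with $D_l\le\bar D$, and let $t=\bar\rho^{\,h}>\Delta_j\ge\Delta_k$.

An action with $s_{\bar\pi_k}\le4\nu t$ has $s_{\pi_l}\le5\nu t/\lambda_{kl}$. Moreover, $\varepsilon_l\le t/\lambda_{kl}$ by (7), and $\rho_l^h\le t$. Thus (6) yields

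$$\mathcal N_h(4\nu t;\bar\pi_k)\le(\log n)^3\,t^{-\bar D}(7\nu t/\lambda_{kl})^{\beta_l}.$$

As $\bar D\ge\beta_l$, the left side of (4) is at most

$$\mathcal O(\log^5n)\;n^{\theta_j(2+\bar D-\beta_l)}\,\lambda_{kl}^{-\beta_l}.\tag{8}$$

**Step 3: Candidate $k$ passes.** We choose $l$ so that (8) is $o(n)$. Note that $\lambda_{kk}\ge1/2$.

If $D_j\le D_k$, take $l=k$. The exponent of $n$ is $\theta_j(d_k+2)\le\theta_k(d_k+2)<1$.

If $D_j>D_k$, Step 1 and (5) show that $\theta_j$ is below one of the two terms of $\Phi(\tau_k,\tau_j,\theta_k)$.

- If it is below the first term, take $l=k$. The exponent is $\theta_j(d_j+2+\beta_j-\beta_k)<1$.
- If it is below the second term, take $l=j$. Up to logarithmic factors, (8) is a power of $n$ with exponent $\theta_j(d_j+2)+\beta_j\big(\theta_k-\frac1{d_j+2}\big)_+<1$.

So no audit of $\bar\pi_k$ fails. By Lemma 6 and (7), each returns at most $\Delta_k+3\nu\Delta_j\le4\nu\Delta_j$.

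**Step 4: Conclusion.** The selected candidate $i$ has $\theta_i\ge\theta_k$, so it passed the audit with $j=k$. That audit uses a valid smoothness. Lemma 6 gives $\operatorname{gap}(\bar\pi_i)\le4\nu\Delta_k+3\nu\Delta_k$. ■

## 5. The attainable exponents

We can now state the main result. It covers finite sets of types as well as the whole of $\mathbb T$.

**Theorem 8** *Let $\Lambda$ be a countable union of compact subsets of $\mathbb T$, and let $\theta:\Lambda\to(0,\infty)$ be continuous. Then $\theta$ is attainable if and only if*

$$\theta(\tau_2)\le\Phi\big(\tau_1,\tau_2,\theta(\tau_1)\big)\qquad\text{for all }\tau_1,\tau_2\in\Lambda\text{ with }\beta_2\le D_1.\tag{9}$$

*The same equivalence holds for the Hölder subclasses on $[0,1]^m$, provided that $D\ge m$ on $\Lambda$. In both cases, (9) remains necessary for Bernoulli rewards and games with a pure equilibrium.*

The case $\tau_1=\tau_2$ of (9) reads $\theta(\tau)\le1/(d+2)$. The exponent in Corollary 4 is therefore optimal on every type.

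**Proof of sufficiency** First let $\Lambda$ be compact, and fix $\nu$ and $0<\gamma<\min\theta$. Take a finite $\xi$-net $\tau_1,\dots,\tau_J\in\Lambda$ for the supremum norm, and set

$$\tau_j'\triangleq\big(d_j+3\xi,\,(\beta_j-\xi)_+\big),\qquad\theta_j'\triangleq\theta(\tau_j)-\gamma.$$

For small $\xi$, these satisfy (5). Otherwise, along a sequence $\xi\to0$, we would find pairs with $\beta_j'\le D_i'$ and

$$\theta(\tau_j)-\gamma\ge\Phi(\tau_i',\tau_j',\theta_i')\ge\Phi\big(\tau_i',\tau_j',\theta(\tau_i)\big).$$

A limit point of these pairs would violate (9).

If $\tau\in\Lambda$ is within $\xi$ of $\tau_j$, then $\mathcal G(\tau,\nu)\subseteq\mathcal G(\tau_j',\nu)$ by (1). For small $\xi$ we also have $\theta_j'\ge\theta(\tau)-2\gamma$. Run PHO with a budget of $\lfloor n/(J+J^2)\rfloor$ per call. Since $\theta\le1/2$, Theorem 7 gives $\mathbb E[S_n]\le n^{-\theta(\tau)+3\gamma}$ for all large $n$, uniformly over $\tau\in\Lambda$ and $f\in\mathcal G(\tau,\nu)$.

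In general, write $\Lambda$ as an increasing union of compact sets $\Lambda_r$, $r\ge2$. Apply the above to $\Lambda_r$ with $\nu=r$ and $\gamma\le1/r$. We obtain algorithms whose guarantees hold from thresholds $n_2<n_3<\cdots$ onward. Running the $r$-th algorithm when $n_r\le n<n_{r+1}$ attains $\theta$. ■

Necessity is proved in Appendix B, and we describe the idea here. In a game of type $\tau_1$, the maximizer has an optimal *risky* action with margin $\beta_1$. It also has *safe* actions with margin $\beta_2$, which lose $\varepsilon\approx n^{-1/(d_2+2)}$. To attain $\theta(\tau_1)$, the learner can put a mass of only about $n^{-\theta(\tau_1)}/\varepsilon$ on the safe actions.

We then make two changes that are too narrow to detect. One improves a safe action, which moves the equilibrium there and gives the game type $\tau_2$. The other creates a reply that punishes the risky action. The small safe mass cannot make up for this loss.

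## 6. Consequences and illustrations

We first identify the cases where adaptation costs nothing in the exponent.

**Corollary 9** *For $\Lambda$ as in Theorem 8, the exponent $1/(d+2)$ is attainable if and only if no two types of $\Lambda$ satisfy*

$$d_1<d_2\qquad\text{and}\qquad\beta_1<\beta_2\le\beta_1+d_1.$$

*In particular, it is attainable if any one of $\rho$, $d$ and $\beta$ is constant on $\Lambda$.*

**Proof** With $\theta=1/(d+2)$, both terms of $\Phi$ are below $1/(d_2+2)$ exactly when $\beta_1<\beta_2$ and $d_1<d_2$. Such a pair also has $\rho_1<\rho_2$. ■

**Two classes on the unit square** Take $m=1$ and the Hölder subclasses. Type $\tau_1=(1,0)$ consists of the Lipschitz games and has optimal exponent $1/3$. Type $\tau_2=(2,1)$ consists of the $\frac13$-Hölder games with margin 1 and has optimal exponent $1/4$. By Theorem 8, a pair of positive exponents is attainable exactly when

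$$\theta_1\le\tfrac13,\qquad\theta_2\le\tfrac14,\qquad\theta_1+4\theta_2\le\tfrac54.$$

An algorithm that is optimal for Lipschitz games thus has exponent at most $11/48$ on the second class, and $11/48$ can be attained.

When all types are possible, the price has a closed form.

**Corollary 10** *Let $\varphi\triangleq(1+\sqrt5)/2$. The exponent*

$$\theta(\tau)=\frac1{\min\{\varphi d,\,D\}+2}$$

*is attainable on $\mathbb T$. For every $c\in[0,\varphi)$, there are two types on which $1/(cd+2)$ is not attainable, even for the Hölder subclasses.*

**Proof** Let $\beta_2\le D_1$, so that $\beta_2-\beta_1\le d_1$. The first term of $\Phi$ is always at least $1/(D_2+2)$. It remains to show that $\Phi\ge1/(\varphi d_2+2)$. We use $1+1/\varphi=\varphi$.

- If $d_1\le d_2/\varphi$, the first term is at least $1/(d_2+d_1+2)\ge1/(\varphi d_2+2)$.
- If $\theta(\tau_1)\le1/(d_2+2)$, the second term equals $1/(d_2+2)$.
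- Otherwise, $\theta(\tau_1)=1/(D_1+2)$ and $d_2/\varphi<D_1<d_2$. Then
$$\beta_2\Big(\frac1{D_1+2}-\frac1{d_2+2}\Big)\le\frac{d_2-D_1}{d_2+2}\le\frac{d_2/\varphi^2}{d_2+2}\le\frac{d_2/\varphi}{\varphi d_2+2}=1-\frac{d_2+2}{\varphi d_2+2},$$
so the second term is at least $1/(\varphi d_2+2)$.

For the converse, take $\tau_1=(1,b)$ and $\tau_2=(\varphi,b+1)$, for which $\beta_2=D_1$. Since $1/(c+2)>1/(\varphi+2)$, the second term of $\Phi$ is negative for large $b$. We may also take $b\ge m$. Then $\Phi=1/(\varphi^2+2)<1/(c\varphi+2)$, which violates (9). ■

The algorithm of Corollary 10 has rate $n^{-1/2+o(1)}$ whenever $d=0$. Its exponent is never worse than that of a tuned uniform discretization.

For the value of the game, the validation step of GPO can be replaced by a tournament, and the price disappears.

**Proposition 11** *One algorithm, given only $n$, returns $\widehat v$ with $\sup_{f\in\mathcal G(\tau,\nu)}\mathbb E|\widehat v-v|\le n^{-1/(d+2)+o(1)}$ for every $\tau\in\mathbb T$ and $\nu\ge2$.*

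**Proof** For $J$ types, run HSP on each to obtain pairs $(p_j,q_j)$. Estimate every $M_{ij}\triangleq f(p_i,q_j)$ from $n$ fresh evaluations, and return $\max_i\min_j\widehat M_{ij}$.

If pair $k$ has gap $g$, then $M_{kj}\ge v-g$ for all $j$ and $M_{ik}\le v+g$ for all $i$. Hence $|\max_i\min_jM_{ij}-v|\le g$. Estimation adds at most $J^2/\sqrt n$ in expectation. Corollary 4 proves the claim for finitely many classes. The nets and thresholds used for Theorem 8 extend it to $\mathbb T$. ■

## 7. Discussion

For payoffs that are smooth on all cells, the near-optimality dimension at one equilibrium governs the cost of solving a zero-sum game, as it governs the cost of optimization. The two problems differ when the smoothness is unknown. Cheap adaptation in optimization rests on cheap validation. In games validation is expensive, hedging makes it cheaper at some loss of accuracy, and (9) gives the exact trade-off between exponents.

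Our adaptive guarantees are asymptotic, and we have not optimized the logarithmic factors or the thresholds on $n$. It remains open how far Assumption 1 can be localized while keeping the same attainable exponents.

## Appendix A. Detailed analysis of HSP under Assumption 1

### A.1. Preliminaries

We treat the maximizer. The minimizer is handled in the same way, with $1-f$ in place of $f$. We use the following notation.

- $\mathbb E_t$ is the expectation conditional on the rounds before $t$.
- $N_t$ is the number of leaves at round $t$.
- $A_t(x)$ is the leaf containing $x$ at round $t$.
- $Z_t\triangleq\sum_A\widehat\ell_t(A)$, so that $\eta Z_t\in[0,1]$ and $\mathbb E_tZ_t\le N_t$.
- $\iota\triangleq\log\big(n(2K^H+4)\big)$.

Since $K^H\le K\varepsilon^{-D}$, we have $H\log K\le\iota=\mathcal O(\log n)$. Also $n\varepsilon^2=\varepsilon^{-d}\ge1$ and $\eta b(A)\le2\nu/\sqrt n\le1$.

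For an adapted sequence $U_t\in[0,1]$, each of the inequalities

$$\sum_tU_t\le2\sum_t\mathbb E_tU_t+\iota,\qquad\sum_t\mathbb E_tU_t\le2\sum_tU_t+2\iota\tag{10}$$

fails with probability at most $e^{-\iota}$. Indeed, $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$. So $\exp\sum(U_t-2\mathbb E_tU_t)$ and $\exp\sum(\frac12\mathbb E_tU_t-U_t)$ are supermartingales, and Markov's inequality applies.

### A.2. Proof of Lemma 5

**Step 1: The load controls the tree.** For $h<H$ we have $\rho^{dh}\ge\varepsilon^d=1/(n\varepsilon^2)$. So at most $Wn\varepsilon^2$ cells are split, $N_t\le1+KWn\varepsilon^2$, and

$$\eta\sum_tN_t\le n\varepsilon(1+KW).\tag{11}$$

The number rounded up in $T_h$ is at least 1, so $T_h\rho^h\le2n\varepsilon\rho^{dh}$. A cell of depth $h<H$ is drawn at most $T_h$ times. Every cell of the tree other than the root is one of the $K$ children of a split cell. Draws at depth $H$ have $\rho^H\le\varepsilon$. Therefore

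$$\sum_t\rho^{h(A_t)}\le n\varepsilon(3+2KW).\tag{12}$$

**Step 2: The potential.** Let $\Sigma_t$ be the total weight before round $t$. Then $\Sigma_1=1$, and splitting does not change the total weight. For $u\in[0,1]$ and $w\ge0$,

$$e^{u-w}\le e^u-1+e^{-w}\le1+2u-w+w^2/2.$$

Moreover, $\sum_AP_t(A)\widehat\ell_t(A)=\ell_t-\eta Z_t$ and $\sum_AP_t(A)\widehat\ell_t(A)^2\le Z_t$. Hence

$$\log\frac{\Sigma_{t+1}}{\Sigma_t}\le\eta\Big(2\mathbb E_tb(A_t)-\ell_t+\tfrac32\eta Z_t\Big).$$

The final leaf containing $x$ has weight at least $K^{-H}\exp\big(\eta\sum_t[b(A_t(x))-\widehat\ell_t(A_t(x))]\big)$. Comparing this weight with $\Sigma_{n+1}$ gives

$$\sum_t\Big(\ell_t-\widehat\ell_t(A_t(x))+b(A_t(x))\Big)\le\frac\iota\eta+2\sum_t\mathbb E_tb(A_t)+\frac32\sum_t\eta Z_t.\tag{13}$$

**Step 3: Concentration.** For a leaf $A$, let $u\triangleq\eta\ell_t\mathbf 1\{A_t=A\}/P_t(A)$. Then $\eta\widehat\ell_t(A)\le u/(1+u)\le\log(1+u)$. Conditionally on the past and on the opponent's draw at round $t$, the mean of $\exp(\eta\widehat\ell_t(A))$ is thus at most $\exp\big(\eta(1-f(z_A,y_t))\big)$.

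The leaf $A_t(x)$ is determined by the past. By Markov's inequality for the resulting supermartingale, with probability at least $1-e^{-\iota}$,

$$\sum_t\widehat\ell_t(A_t(x))\le\sum_t\big(1-f(z_{A_t(x)},y_t)\big)+\frac\iota\eta.\tag{14}$$

This event depends on $x$ only through its depth-$H$ cell.

We also apply the first inequality of (10) to $\eta Z_t$ and the second to $\rho^{h(A_t)}$. With (11) and (12), they give

$$\sum_t\eta Z_t\le2n\varepsilon(1+KW)+\iota,\qquad\sum_t\mathbb E_tb(A_t)\le4\nu n\varepsilon(3+2KW)+4\nu\iota.\tag{15}$$

Over both players we have used $2K^H+4$ events, so all hold with probability at least $1-1/n$.

**Step 4: Conclusion.** By Assumption 1, and since $h(A_t(x))\le h(x)$,

$$f(z_{A_t(x)},y_t)+b(A_t(x))\ge f(x,y_t)+\rho^{h(x)}.$$

Substituting this, (14), (15) and $\ell_t=1-r_t$ into (13), we obtain

$$n\big(f(x,\widehat q)-\bar r+\rho^{h(x)}\big)\le2n\varepsilon\iota+8\nu n\varepsilon(3+2KW)+3n\varepsilon(1+KW)+\big(8\nu+\tfrac32\big)\iota.$$

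Since $n\varepsilon\ge1$, the right side is at most $c\,n\varepsilon(\log n+W)$ for a constant $c$ depending only on $K,\tau,\nu$. ■

## Appendix B. Necessity in Theorem 8

Constants in this appendix may depend on the types and the partitionings, but not on $n$.

### B.1. Preliminaries

For general partitionings, let $u(z,z')\triangleq K^{-h}$, where $h$ is the largest depth at which $z$ and $z'$ share a cell. Set $u=0$ if they share a cell at every depth. For the Hölder subclasses, let $u(z,z')\triangleq\|z-z'\|_\infty^m$ instead. By convention, $u^{1/0}$ is the zero function.

Balls of positive radius for $u$ are cells in the first case and cubes, intersected with the domain, in the second. In both cases the following hold.

- **(U1)** For $0\le\gamma\le D$, the function $u(\cdot,z_0)^{1/\gamma}$ varies by $\mathcal O(\rho^h)$ on every cell of depth $h$. In the second case, it is Hölder with exponent $m/D$.
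- **(U2)** The ball $\{u(\cdot,z_0)\le U\}$ meets $\mathcal O(1+K^hU)$ cells of depth $h$.
- **(U3)** For $0<w\le U\le1$, that ball contains at least $c_0U/w$ disjoint sets of the form $\{u(\cdot,z)<w\}$. Here $c_0=1/K$ in the first case and $c_0=3^{-m}$ in the second.

We have $K^h\rho^{\beta h}\ge1$, and $\min\{1,t^\gamma\}\le t^\beta$ for $\gamma\ge\beta$. So (U2) implies the following criterion, which is trivial when $\beta=0$.

- **(M)** Suppose that, on each space, the slack at an equilibrium is at least $\frac18$ times the minimum of at most three functions $u(\cdot,z_0)^{1/\gamma}$ with $\gamma\ge\beta$. Then Assumption 2 holds for some constant $\nu$.

Fix $x_1,x_2\in\mathcal X$, a constant $u_0\in(0,1)$ and a function $\sigma:\mathcal X\to[0,1]$ that equals 1 on $\{u(\cdot,x_1)\le u_0\}$ and 0 on $\{u(\cdot,x_2)\le u_0\}$. In the first case, take the indicator of a depth-one cell and $u_0=1/K$. In the second, take a Lipschitz function. Fix also $y_0\in\mathcal Y$.

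### B.2. The games

Let two types satisfy $\beta_1\le\beta_2\le D_1\le D_2$. Let $\varepsilon>0$ and $\Delta\ge0$ tend to zero with $n$. Define

$$G_i(y)\triangleq u(y,y_0)^{1/\beta_i},\qquad g(x)\triangleq\min\Big\{u(x,x_1)^{1/D_1},\ \max\big\{\varepsilon,\,u(x,x_2)^{1/\beta_2}\big\}\Big\},$$

$$F_0(x,y)\triangleq\sigma(x)G_1(y)+(1-\sigma(x))G_2(y)-g(x).$$

For large $n$ we have $g\ge\varepsilon(1-\sigma)$. On the *plateau* $\{u(\cdot,x_2)\le u_0\varepsilon^{\beta_2}\}$, we have $g=\varepsilon$ and $\sigma=0$.

With $L\triangleq2^{D_2+1}/(c_0u_0)$, define the bump of height $a$ at $z_0$ by

$$\psi_{z_0,a}(z)\triangleq\big(a-(L\,u(z,z_0))^{1/D_2}\big)_+.$$

By (U3), the plateau contains the disjoint supports of at least $2\varepsilon^{-d_2}$ bumps of height $2\varepsilon$. Here the support is the set where the bump is positive. Let $X$ be uniform among their centers, and let $Y\in\mathcal Y$ be an independent point specified later. Set

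$$F(x,y)\triangleq F_0(x,y)+\psi_{X,2\varepsilon}(x)-\sigma(x)\psi_{Y,\Delta}(y).$$

The two games are $f_0\triangleq\frac12+\frac18F_0$ and $f\triangleq\frac12+\frac18F$, with Bernoulli rewards. Both take values in $[\frac14,\frac34]$ for large $n$.

**Lemma 12** *There is a constant $\nu$ such that, for large $n$ and all values of $X$ and $Y$, we have $f_0\in\mathcal G(\tau_1,\nu)$ and $f\in\mathcal G(\tau_2,\nu)$. In the second case they belong to the Hölder subclasses. They have the pure equilibria $(x_1,y_0)$ and $(X,y_0)$, with values $\frac12$ and $\frac12+\frac\varepsilon8$, respectively.*

**Proof** The exponents $\gamma$ that appear in $F_0$ are at most $D_1$, and those in $F$ are at most $D_2$. Smoothness follows from (U1), since it is preserved up to constants by sums, minima, maxima and products of bounded functions.

We have $F_0(x,y_0)=-g(x)\le0\le G_1(y)=F_0(x_1,y)$. So $(x_1,y_0)$ is an equilibrium of $f_0$, with slacks $g/8$ and $G_1/8$. Criterion (M) applies with $\beta_1$.

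Next, $F(X,y)=\varepsilon+G_2(y)$, and

$$\varepsilon-F(x,y_0)\ge\varepsilon+g(x)-\psi_{X,2\varepsilon}(x)=\begin{cases}(L\,u(x,X))^{1/D_2}&\text{if }\psi_{X,2\varepsilon}(x)>0,\\ \varepsilon+g(x)&\text{otherwise.}\end{cases}\tag{16}$$

So $(X,y_0)$ is an equilibrium of $f$. The exponents in its slack bounds are $\beta_2$, $D_1$ and $D_2$, which are all at least $\beta_2$. Criterion (M) applies with $\beta_2$. ■

Let $\mathbb P_f$ denote the law of the observations and the recommendation of a given algorithm on the game $f$.

**Lemma 13** *If $n\sup_{x,y}\mathbb E_{X,Y}\big[(f-f_0)^2(x,y)\big]\to0$, then $\mathbb E_{X,Y}\big[\mathrm{TV}(\mathbb P_{f_0},\mathbb P_f)\big]\to0$ for every algorithm.*

**Proof** The divergence between Bernoulli laws with means $a,b\in[\frac14,\frac34]$ is at most $\frac{16}3(a-b)^2$. By the chain rule,

$$\mathrm{KL}(\mathbb P_{f_0}\,\|\,\mathbb P_f)\le\frac{16}3\sum_{t=1}^n\mathbb E_{f_0}\big[(f-f_0)^2(x_t,y_t)\big].$$

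Under $f_0$, the queries do not depend on $(X,Y)$. We average over $(X,Y)$ and apply the inequalities of Pinsker and Jensen. ■

### B.3. Proof of necessity

Fix an algorithm that attains $\theta$, and let $p$ be its recommendation for the maximizer.

**Step 1: One type.** Take $\tau_1=\tau_2=\tau$, $\Delta=0$ and $\varepsilon=n^{-a}$ with $a>1/(d+2)$. The possible bumps have disjoint supports, so the quantity in Lemma 13 is $\mathcal O(n\varepsilon^{d+2})=o(1)$.

Let $B_X$ be the support of the chosen bump. There are at least two choices, so $\mathbb E[p(B_X)]\le\frac12$ under $f_0$. By Lemma 13, this expectation is at most $\frac12+o(1)$ under $f$. The reply $y_0$ and (16) give $S_n\ge\frac\varepsilon8\big(1-p(B_X)\big)$.

Some game in $\mathcal G(\tau,\nu)$ therefore has $\mathbb E[S_n]\ge\varepsilon/32$ for large $n$. Hence $\theta(\tau)\le a$, and letting $a$ decrease gives

$$\theta(\tau)\le\frac1{d+2}\qquad\text{for all }\tau\in\Lambda.\tag{17}$$

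**Step 2: Parameters for two types.** Suppose that a pair violates (9), and write $\theta_i\triangleq\theta(\tau_i)$. By (17), both terms of $\Phi(\tau_1,\tau_2,\theta_1)$ are below $1/(d_2+2)$. Thus $\beta_1<\beta_2$ and $\theta_1>1/(d_2+2)$. Using (17) again, $d_1<d_2$. So $\beta_1<\beta_2\le D_1<D_2$, and Lemma 12 applies.

Choose $\delta$ with $\Phi(\tau_1,\tau_2,\theta_1)<\delta<\theta_2$. Then choose $a$ slightly above $1/(d_2+2)$ and $\mu>0$ slightly below $\theta_1-a$. By the definition of $\Phi$, this can be done so that

$$\delta(d_2+2+\beta_2-\beta_1)>1,\qquad\delta(d_2+2)+\beta_2\mu>1.\tag{18}$$

Set $\varepsilon=n^{-a}$, $\lambda=n^{-\mu}$, $\Delta=n^{-\delta}$, and

$$U\triangleq\min\Big\{(\Delta/8)^{\beta_1},\ \big(\Delta/(8\lambda)\big)^{\beta_2}\Big\}\le1.$$

On the ball $\{u(\cdot,y_0)\le U\}$, we have $G_1\le\Delta/8$ and $\lambda G_2\le\Delta/8$.

Since $U\ge(\Delta/8)^{\beta_2}$ and $\beta_2<D_2$, property (U3) applies with $w=\Delta^{D_2}/L$ for large $n$. The ball contains the disjoint supports of at least $c_0LU\Delta^{-D_2}$ bumps of height $\Delta$. Let $Y$ be uniform among their centers.

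**Step 3: The changes are not detected.** The quantity in Lemma 13 is at most a constant times

$$n\varepsilon^{d_2+2}+\frac{n\Delta^{D_2+2}}U=\mathcal O\Big(n\varepsilon^{d_2+2}+n\Delta^{d_2+2+\beta_2-\beta_1}+n\Delta^{d_2+2}\lambda^{\beta_2}\Big).$$

This tends to zero by the choice of $a$ and (18).

**Step 4: The learner hedges too little.** Let $\kappa\triangleq\int(1-\sigma)\,\mathrm dp$. Under $f_0$, the reply $y_0$ gives $S_n\ge\frac18\int g\,\mathrm dp\ge\varepsilon\kappa/8$. By Markov's inequality,

$$\mathbb P_{f_0}[\kappa>\lambda]\le8\,n^{a+\mu-\theta_1+o(1)}\to0.$$

By Lemma 13, $\kappa\le\lambda$ also holds with probability $1-o(1)$ under $f$, on average over $(X,Y)$. On this event, using $\psi_{X,2\varepsilon}-g\le\varepsilon$ and $\lambda\le\frac12$,

$$F(p,Y)\le(1-\kappa)\big(G_1(Y)-\Delta\big)+\kappa\,G_2(Y)+\varepsilon\le-\frac{7\Delta}{16}+\frac\Delta8+\varepsilon\le\varepsilon-\frac\Delta4.$$

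The value of $f$ is $\frac12+\frac\varepsilon8$, so $S_n\ge\Delta/32$ on this event.

For every large $n$, some game in $\mathcal G(\tau_2,\nu)$ therefore has $\mathbb E[S_n]\ge n^{-\delta}/64$. Since $\delta<\theta_2$, this contradicts the attainability of $\theta$. ■
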